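\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LS}{\mathcal{L}_{\rm S}}
\DeclareMathOperator{\tr}{tr}

\title{Self-Adaptive Weighted Auxiliary Variables\\ Reduce Deep Learning to Shallow Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove a global optimization guarantee for the self-adaptive weighted penalty model of Liu, Gu and Ng. Consider a fully connected ReLU network of any depth and any width $M\ge4$, with $N$ arbitrary samples and the random initialization proposed with that model. We show that one backward sweep over the layers reduces its training to the training of a network with one hidden layer. After a forward pass of linear least squares solves, the mean squared error of the deep network exceeds that of the shallow one by $O(1/N)$ in probability. Neither this bound nor its probability depends on the depth, and no over-parameterization or skip connection is needed. The proof rests on the fact that the self-adaptive weights turn the penalty of each layer into a graph Laplacian. By a maximum principle, every stationary point of the non-convex layer problem that improves on a constant fit is then a global minimizer. We also treat general monotone activations with inexact solves, and show that the same sweep fails for the mean squared loss and for fixed penalty weights.
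\end{abstract}

\section{Introduction}

A basic task in supervised learning is to fit a neural network $\phi$ to a dataset $\{(x_n,y_n)\}_{n=1}^N$ by least squares, i.e.,
\begin{equation}\label{LS}
\min_\phi\ \cL(\phi):=\frac1N\sum_{n=1}^N|\phi(x_n)-y_n|^2 .
\end{equation}
A deep ReLU network can reproduce any shallower one on the data, so additional layers never raise the optimal value. In computation, however, deeper plain networks often end with larger training errors. This is the degradation problem that motivated residual networks \cite{He2016}.

Gradient descent finds global minima of \eqref{LS} when the network is very wide \cite{AllenZhu2019,Du2019}. For narrow networks, it can need time exponential in the depth \cite{Shamir2019}, and a sufficiently deep random ReLU network is constant and stays constant under training \cite{Lu2020}. Guarantees that depth does no harm are known for residual architectures, whose local minima are, under various conditions, no worse than linear predictors \cite{Shamir2018,Kawaguchi2019,Yun2019}.

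Another approach keeps the architecture and changes the optimization. The method of auxiliary variables \cite{Carreira2014,Taylor2016,Wang2019} gives each layer its own variable and couples adjacent layers by quadratic penalties. Its general theory provides convergence to critical points \cite{Zeng2019}. Akiyama \cite{Akiyama2025} proves convergence to zero loss when the inputs are linearly independent, so that $N$ is at most the input dimension. That result clips the singular values of the initial weights and requires skip connections for ReLU.

Liu, Gu and Ng \cite{LGN2025} weight the penalties by products of the squared norms of the weight matrices. They prove that the resulting self-adaptive weighted penalty model (SAPM) bounds the mean squared loss. Their experiments show that it trains deep narrow networks on which both the least squares model (LS) and the penalty model with fixed weights (PM) fail. Later work extends the bound to other losses and proves that the iteration decreases the surrogate loss \cite{LG2025,LNG2026}. However, these results do not explain why the surrogate loss should become small.

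This work gives such a guarantee for arbitrary data. We minimize the SAPM loss one layer at a time, from the output towards the input. With high probability, all of these problems can be solved globally and in closed form, except the last, which is an ordinary shallow learning problem. The deep network inherits the accuracy of whichever shallow solution is found. In particular, a least squares solution of the shallow problem gives
\begin{equation}\label{intro}
\sqrt{\cL}\le\sqrt{\cL_2^*}+O\big(s/\sqrt N\big)\quad\text{in probability, uniformly in the depth},
\end{equation}
where $\cL_2^*$ is the best error with one hidden layer of the same width, and $s$ is the standard deviation of the labels.

The mechanism is as follows. Random auxiliary variables have large residuals, and the self-adaptive weights convert these residuals into a strong ridge term in the next layer. The penalty of that layer then becomes the Dirichlet form of a weighted complete graph. Two classical properties of such forms, the contraction property and the maximum principle (see, e.g., \cite{FOT2011}), force the layer to act as an affine map that passes the labels downwards. Passing targets downwards is the idea of target propagation \cite{Lee2015}; here it follows from stationarity. The closest earlier observation is due to Zach and Estellers \cite{Zach2019}. By a single-sample calculation and experiments, they found that lifted networks with fixed penalties tend to operate in the linear regime.

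Our result has three limits. First, it does not solve the shallow problem, which is NP-hard in general \cite{Goel2021}. Second, it shows that depth costs nothing, and does not show that the extra layers improve the fit. Third, we finish each layer before moving to the next, whereas the algorithm in \cite{LGN2025} makes one update per layer in each pass. We make no claim about the latter schedule from a random start.

\subsection{Contributions}
Our results are the following.
\begin{itemize}
\item We determine all stationary points of the ReLU layer problems that improve on a constant fit. They are global minimizers (Theorem~\ref{thm:layer}), and an alternating direction iteration converges to their value (Theorem~\ref{thm:iter}).
\item We prove that one sweep reduces SAPM of depth $L$ to SAPM of any prescribed depth $k\ge2$, with an error independent of $L$ (Theorems~\ref{thm:sweep} and~\ref{thm:main}).
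\item We prove a version for monotone activations such as $\tanh$, in which the layer problems need only be solved to a relative tolerance of order $L^{-2}$ (Theorem~\ref{thm:general}).
\item We show that the reduction fails for LS and PM (Theorems~\ref{thm:LS} and~\ref{thm:PM}).
\end{itemize}
Table~\ref{tab} compares the main result with earlier guarantees.

\begin{table}[ht]\small\centering
\begin{tabular}{lp{4.3cm}lp{4.6cm}}
\toprule
Result & Network & Inputs & Guarantee\\\midrule
\cite{Zeng2019} & plain or residual & arbitrary & critical point\\
\cite{Shamir2018,Kawaguchi2019} & residual & arbitrary & local minima match linear predictors\\
\cite{Akiyama2025} & strictly increasing activation, or residual ReLU & linearly independent & zero loss\\
\cite{LGN2025,LNG2026} & plain & arbitrary & consistency, monotone decrease\\
Theorem~\ref{thm:main} & plain ReLU, width $\ge4$ & arbitrary & matches any shallow solver, uniformly in the depth\\
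\bottomrule
\end{tabular}
\caption{\em Guarantees discussed in this paper.}\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:model} reviews the models and defines the layer sweep. Section~\ref{sec:relu} proves the main result for ReLU networks. Section~\ref{sec:general} treats other activations and inexact solves. Section~\ref{sec:compare} makes the comparison with LS and PM, and Section~\ref{sec:end} concludes.

\section{Models and Layer Problems}\label{sec:model}
In this section, we fix the notation and describe the algorithm. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $*$ for the entry-wise product. Let $\one\in\R^N$ be the all-one vector and $\Pi=I-\one\one^\top/N$. Multiplication by $\Pi$ on the right centers the rows of a matrix.

\subsection{Models with Auxiliary Variables}
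Let $X\in\R^{d\times N}$ and $Y\in\R^{1\times N}$ collect the inputs and the labels. Let $\bar y$ be the mean label and $s^2=\|Y\Pi\|^2/N$. We exclude the trivial case $s=0$. A network of depth $L$ and width $M$ is
\[
\phi(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L ,
\]
where $W_1\in\R^{M\times d}$, $W_2,\dots,W_{L-1}\in\R^{M\times M}$ and $W_L\in\R^{1\times M}$. We denote by $\cL_k^*$ the infimum of $\cL$ over networks of depth $k$ and width $M$.

Introduce auxiliary variables $a_1,\dots,a_{L-1}\in\R^{M\times N}$, put $a_L=Y$, and define the residuals
\[
E_1=W_1X+b_1\one^\top-a_1,\qquad E_l=W_l\sigma(a_{l-1})+b_l\one^\top-a_l\quad(2\le l\le L).
\]
PM minimizes a fixed positive combination of the terms $\|E_l\|^2$. SAPM, with all free constants equal to one as in the experiments of \cite{LGN2025}, minimizes
\[
\LS=\frac1N\sum_{l=1}^L\omega_l\|E_l\|^2,\qquad \omega_l=\prod_{j=l+1}^L\|W_j\|^2 .
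\]
It is convenient to write this in nested form:
\begin{equation}\label{nested}
S_0=0,\qquad S_l=\|E_l\|^2+\|W_l\|^2S_{l-1},\qquad \LS=S_L/N .
\end{equation}
By \cite[Theorems 1 and 2]{LGN2025}, if $\sigma$ is $1$-Lipschitz, then
\begin{equation}\label{consistent}
\cL\le L\,\LS,\qquad\text{and}\qquad \LS=\cL\ \text{ when }E_1=\dots=E_{L-1}=0 .
\end{equation}
The proof uses only the triangle and Cauchy--Schwarz inequalities, and applies to vector-valued targets as well.

We use the initialization of \cite{LGN2025}, in which all entries are independent and
\begin{equation}\label{init}
W_l,b_l\sim U(-M^{-1/2},M^{-1/2}),\qquad a_l\sim U(-1,1).
\end{equation}

\subsection{The Layer Sweep}
The variables attached to the $l$-th hidden layer are $(W_l,b_l,a_l,W_{l+1},b_{l+1})$. By \eqref{nested}, they enter $\LS$ only through the term $\omega_{l+1}S_{l+1}/N$. Fix an integer $k$ with $2\le k<L$; the basic case is $k=2$. The \emph{layer sweep} consists of four steps.
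\begin{enumerate}
\item For $l=L-1,\dots,k$, minimize $S_{l+1}$ over $(W_l,b_l,a_l,W_{l+1},b_{l+1})$.
\item Apply any solver to the minimization of $S_k$ over $\{W_j,b_j\}_{j\le k}$ and $\{a_j\}_{j<k}$.
\item For $l=k+1,\dots,L$, minimize $S_l$ over $(W_l,b_l)$.
\item Discard the auxiliary variables and minimize $\cL$ over $(W_L,b_L)$.
\end{enumerate}
Steps 3 and 4 are linear least squares problems. In Step 3 we take the solution with the least $\|W_l\|$ if there are several. A backward pass followed by a forward pass is also used in \cite{Wang2019}.

When Step 1 reaches layer $l$, both $a_{l-1}$ and $S_{l-1}$ still have their initial values. In terms of these \emph{initial} values, we define
\[
\lambda_l=S_{l-1},\qquad Z_l=\sigma(a_{l-1})\Pi,\qquad 2\le l\le L-1 .
\]
Drop the index $l$, and write $(V,b')=(W_{l+1},b_{l+1})$ and $T=a_{l+1}$. The \emph{layer problem} is
\begin{equation}\label{layer}
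\min_{W,b,a,V,b'}F:=\|E'\|^2+\|V\|^2\big(\|E\|^2+\lambda\|W\|^2\big),
\end{equation}
where $E'=V\sigma(a)+b'\one^\top-T$ and $E=W\sigma(a_{l-1})+b\one^\top-a$.

Let $\lambda>0$. For fixed $a$, the bracket in \eqref{layer} is a ridge regression in $(W,b)$. Its solution has $W=aZ^\top(ZZ^\top+\lambda I)^{-1}$ and $E=-aQ$, and its value is $q(a)$, where
\begin{equation}\label{Q}
Q=\Pi-Z^\top(ZZ^\top+\lambda I)^{-1}Z=\lambda(Z^\top Z+\lambda I)^{-1}\Pi,\qquad q(a)=\tr(aQa^\top).
\end{equation}
Note that $Q\one=0$, $Q\preceq\Pi$, and $Q$ is positive definite on centered vectors.

\section{ReLU Networks}\label{sec:relu}
In this section, $\sigma(z)=\max\{z,0\}$. We first solve one layer problem, then combine the solutions along the network, and finally verify the hypothesis for the random initialization.

\subsection{Landscape of the Layer Problems}
Our hypothesis on a layer is
\begin{equation}\label{H}
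\text{all entries of }\sigma(a_{l-1})\text{ lie in }[0,1],\qquad\text{and}\qquad\lambda_l>MN/4 .
\end{equation}

\begin{lemma}\label{lem:lap}
Under \eqref{H}, all off-diagonal entries of $Q$ are negative. Consequently, every row vector $h$ satisfies
\begin{equation}\label{lap}
(hQ)_n=\sum_{m\ne n}|Q_{nm}|(h_n-h_m),\qquad q(h)=\sum_{n<m}|Q_{nm}|(h_n-h_m)^2 ,
\end{equation}
and $q(\sigma(a))\le q(a)$ for every matrix $a$.
\end{lemma}

\begin{proof}
Let $z_n$ be the columns of $Z$ and $B=(ZZ^\top+\lambda I)^{-1}$. Since $(z_n+z_m)^\top B(z_n+z_m)\ge0$ and $\|z_n-z_m\|^2\le M$, we have
\[
-z_n^\top Bz_m\le\tfrac14(z_n-z_m)^\top B(z_n-z_m)\le\frac{M}{4\lambda}<\frac1N .
\]
Hence $Q_{nm}=-1/N-z_n^\top Bz_m<0$ for $n\ne m$. The formulas \eqref{lap} follow from $Q=Q^\top$ and $Q\one=0$. The last claim holds because $\sigma$ is $1$-Lipschitz.
\end{proof}

We call a point of \eqref{layer} \emph{stationary} if the gradients of $F$ in $W,b,V,b'$ vanish and
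\begin{equation}\label{stat}
(V^\top E')*\Theta=\|V\|^2E
\end{equation}
for some matrix $\Theta$ whose entries equal $1$ where $a>0$, equal $0$ where $a<0$, and lie in $[0,1]$ where $a=0$. Taking one-sided derivatives shows that every local minimizer is stationary. So is every common fixed point of the least squares updates and the gradient update of \cite[Algorithm~1]{LGN2025}, for any positive step size and any convention $\sigma'(0)\in[0,1]$.

We call a point \emph{nontrivial} if $F<\|T\Pi\|^2$. The right-hand side is the value obtained with $V=0$, that is, by a constant fit.

\begin{theorem}\label{thm:layer}
Suppose \eqref{H} holds and $T\Pi=ut$, with a nonzero column $u$ and a nonzero centered row $t$. Let
\begin{equation}\label{tprime}
t'=2t(I+Q)^{-1}=t+tZ^\top(ZZ^\top+2\lambda I)^{-1}Z .
\end{equation}
Then the nontrivial stationary points of \eqref{layer} are exactly its global minimizers. They are the points with
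\begin{equation}\label{solution}
a=vt'+\mu\one^\top,\qquad V=\frac{uv^\top}{2\|v\|^2},
\end{equation}
where $v,\mu\in\R^M$, $v\ne0$, the $j$-th row of $a$ is nonnegative whenever $v_j\ne0$, the pair $(W,b)$ is the ridge solution, and $b'$ is determined by $E'\one=0$.
\end{theorem}

\begin{proof}
The two expressions in \eqref{tprime} agree by \eqref{Q}. Put $h=t'/2$. For any point, let $H=V\sigma(a)\Pi$. Lemma~\ref{lem:lap} gives $q(H)\le\|V\|^2q(\sigma(a))\le\|V\|^2q(a)$, so
\[
F\ge\|ut-H\|^2+q(H).
\]
The right-hand side is a strictly convex function of $H$ with minimizer $uh\ne0$. Its minimum is therefore less than its value $\|ut\|^2$ at zero. The points \eqref{solution} satisfy $H=uh$ and $\|V\|^2q(a)=q(H)$, so they attain this minimum. Thus they are global minimizers, and every global minimizer is a nontrivial stationary point.

It remains to show that a nontrivial stationary point has the form \eqref{solution}. At such a point $H\ne0$, so $V\ne0$ and $q(a)>0$. Stationarity in $W,b,b'$ says that $(W,b)$ is the ridge solution, $E=-aQ$ and $E'\one=0$. With $G=-V^\top E'$, the other two conditions read
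\begin{equation}\label{two}
\|V\|^2aQ=G*\Theta,\qquad -E'\sigma(a)^\top=q(a)V .
\end{equation}

Suppose the $j$-th row of $a$ is not constant, and let $n$ be an index at which it is smallest. By \eqref{lap}, $(aQ)_{jn}<0$. Hence $G_{jn}<0$ and $\Theta_{jn}>0$. The latter implies $a_{jn}\ge0$, so the whole row is nonnegative. Any index with $\Theta_{jn}<1$ now has $a_{jn}=0$, so it is a minimizing index and has $G_{jn}<0$. Summing the $j$-th row of the first equation in \eqref{two}, and using $Q\one=0$ and $G\one=0$, we obtain
\[
\sum_nG_{jn}(1-\Theta_{jn})=0 .
\]
Therefore $\Theta_{jn}=1$ for all $n$.

Suppose instead that the $j$-th row of $a$ is constant. By $E'\one=0$ and the second equation in \eqref{two}, the $j$-th column of $V$ vanishes. Then the $j$-th row of $G$ vanishes as well.

In both cases the activation drops out: we have $\sigma(a)\Pi=a\Pi=:A$ and $G*\Theta=G$. Since $-E'=ut-VA$, the second equation in \eqref{two} gives
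\[
V=utA^\top(AA^\top+q(a)I)^{-1}=:uw^\top,\qquad w\ne0 .
\]
The first equation becomes $\|w\|^2AQ=w(t-w^\top A)$. As $Q$ is invertible on centered rows, $A=w\tilde h/\|w\|^2$ for a centered row $\tilde h$ with $\tilde hQ=t-\tilde h$. Hence $\tilde h=h$, and \eqref{solution} follows with $v=w/(2\|w\|^2)$.
\end{proof}

Note that the solution satisfies $a\Pi=vt'$. It is thus a target of the required form for the next layer problem. Moreover, $t'$ does not depend on which solution is chosen.

\subsection{Reduction to a Shallow Problem}
Starting from $t_L=Y\Pi$, define for $l=L-1,\dots,2$
\begin{equation}\label{profiles}
\Delta_l=t_{l+1}Z_l^\top(Z_lZ_l^\top+2\lambda_lI)^{-1}Z_l,\qquad t_l=t_{l+1}+\Delta_l ,
\end{equation}
and put
\[
\delta=\sum_{l=2}^{L-1}\|\Delta_l\|_\infty,\qquad \widetilde Y=\bar y\one^\top+t_k .
\]
Then $\|\widetilde Y-Y\|_\infty\le\delta$.

Suppose \eqref{H} holds for $2\le l\le L-1$, and each layer problem in Step 1 ends at a nontrivial stationary point. By Theorem~\ref{thm:layer} and induction,
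\begin{equation}\label{line}
a_l=v_lt_l+\mu_l\one^\top,\qquad \sigma(a_l)=v_lt_l+\sigma(\mu_l)\one^\top,\qquad k\le l\le L-1,
\end{equation}
with $v_l\ne0$. The second identity holds because every row of $a_l$ is nonnegative or constant. We also put $v_L=1$ and $\mu_L=\bar y$.

We can now identify the problem in Step 2. Projecting the columns of $W_k$ and the vector $b_k-\mu_k$ onto the line spanned by $v_k$ increases neither $\|E_k\|$ nor $\|W_k\|$. So we may, and do, restrict Step 2 to
\begin{equation}\label{bottom}
W_k=v_kw,\qquad b_k=\mu_k+v_k(b-\bar y),\qquad w\in\R^{1\times M},\ b\in\R .
\end{equation}
Let $f$ be the network of depth $k$ with hidden layers $\{W_j,b_j\}_{j<k}$ and output layer $(w,b)$. Then $S_k=\|v_k\|^2N\ell$, where $\ell$ is the SAPM loss of $f$ and $\{a_j\}_{j<k}$ for the labels $\widetilde Y$. In other words, Step 2 is exactly SAPM of depth $k$ with the labels $\widetilde Y$.

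\begin{theorem}\label{thm:sweep}
Suppose \eqref{H} holds for $2\le l\le L-1$, and each layer problem in Step~1 ends at a nontrivial stationary point. Let Step~2 return any point of the form \eqref{bottom}, with network $f$ and loss $\ell$. Then
\[
\LS\le\ell+\delta^2\quad\text{after Step 3},\qquad\qquad \cL\le\cL(f)+\delta^2\quad\text{after Step 4},
\]
where $\cL(f)$ is the mean squared error of $f$ for the original labels.
\end{theorem}

\begin{proof}
By \eqref{line}, the ridge regressions in Step 3 give
\[
W_l=c_l\frac{v_lv_{l-1}^\top}{\|v_{l-1}\|^2},\qquad b_l=\mu_l-W_l\sigma(\mu_{l-1}),\qquad
c_l=\frac{\langle t_l,t_{l-1}\rangle}{\|t_{l-1}\|^2+S_{l-1}/\|v_{l-1}\|^2}.
\]
By \eqref{profiles}, $t_{l-1}=t_l(I+B)$ for a positive semidefinite matrix $B$. Hence $0<c_l\le1$. Replacing $c_l$ by $1$ cannot decrease $S_l$, so
\[
\frac{S_l}{\|v_l\|^2}\le\|\Delta_{l-1}\|^2+\frac{S_{l-1}}{\|v_{l-1}\|^2}.
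\]
Summing over $l$ and using $\sum_l\|\Delta_l\|^2\le N\delta^2$ proves the first inequality.

Next, we compute the network obtained after Step 3. For $k\le l<L$ and $r\in\R$, let
\[
g_l(r)=\frac{v_l^\top\big(\sigma(\mu_l+v_lr)-\sigma(\mu_l)\big)}{\|v_l\|^2}.
\]
This function is nondecreasing and $1$-Lipschitz. It equals $r$ on the interval $I_l=[\min t_l,\max t_l]$, which contains $0$. If the input of the activation in layer $l$ is $\mu_l+v_lr$, then the one in layer $l+1$ is $\mu_{l+1}+v_{l+1}c_{l+1}g_l(r)$. By \eqref{bottom}, the one in layer $k$ is $\mu_k+v_k(f(x)-\bar y)$. Therefore
\[
\phi(x)=\bar y+\gamma\,g\big(f(x)-\bar y\big),\qquad \gamma=\prod_{l=k+1}^Lc_l,\qquad
g=\gamma^{-1}(c_Lg_{L-1})\circ\dots\circ(c_{k+1}g_k).
\]
The function $g$ is nondecreasing and $1$-Lipschitz. Since $0<c_l\le1$, it is the identity on $I_*=\bigcap_{l=k}^LI_l$, where $I_L=[\min t_L,\max t_L]$. The endpoints of $I_*$ are within $\delta$ of those of $I_L$.

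Let $z\in I_L$. If $r>\max I_*$, then $\max I_*\le g(r)\le r$, so $-\delta\le g(r)-z\le r-z$. The case $r<\min I_*$ is symmetric. Thus $\psi(x):=\bar y+g(f(x)-\bar y)$ satisfies
\begin{equation}\label{pointwise}
|\psi(x)-y|\le\max\{|f(x)-y|,\delta\}\qquad\text{for all }x\in\R^d,\ y\in[\min Y,\max Y].
\end{equation}
The function $\psi$ is obtained from $\phi$ by changing only $W_L$ and $b_L$. Hence Step 4 ends with $\cL\le\cL(\psi)\le\cL(f)+\delta^2$.
\end{proof}

Note that \eqref{pointwise} holds for every input. So the rescaled network $\psi$ also inherits the testing error of $f$, as long as the testing labels lie in the range of the training labels. In addition, any descent method for $\LS$ that is started after Step 3 keeps $\cL\le L(\ell+\delta^2)$ at all later iterations, by \eqref{consistent}.

\subsection{Random Initialization}
We now show that \eqref{init} satisfies \eqref{H} and makes $\delta$ small. For $M\ge4$, let
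\[
\Lambda=\frac{M^2-2}{M^2-3M-2}.
\]
Then $\Lambda\le7$, and $\Lambda<1.5$ for $M\ge10$. In terms of the initial weights, define
\[
\pi_l=\prod_{j=2}^{l-1}\|W_j\|^2,\qquad p_l=\min\{1,1/\pi_l\},\qquad 2\le l\le L-1,
\]
so that $\pi_2=p_2=1$.

\begin{lemma}\label{lem:ridge}
Let $M\ge4$, and let $\sigma$ be any activation. Under \eqref{init},
\[
\Ex p_l\le\Big(\frac{3M}{M^2-2}\Big)^{l-2},\qquad \sum_l\Ex p_l\le\Lambda .
\]
Moreover, the event $\mathcal E$ that $\lambda_l>MN/(4p_l)$ for all $2\le l\le L-1$ has probability at least $1-\Lambda e^{-MN/72}$.
\end{lemma}

\begin{proof}
Let $U\sim U(-1,1)$ and $\varphi(r)=\Ex e^{-rU^2}$ for $r\ge0$. Integrating the derivative of $z(1-z^2)e^{-rz^2}$ over $[0,1]$ gives
\[
\varphi(r)=\int_0^1\big(3+2r(1-z^2)\big)z^2e^{-rz^2}\,dz\le-(3+2r)\varphi'(r).
\]
Hence $\varphi(r)\le(1+2r/3)^{-1/2}$. For $2\le j\le L-1$, it follows that
\[
\Ex\|W_j\|^{-2}=M\int_0^\infty\varphi(r)^{M^2}dr\le\frac{3M}{M^2-2}.
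\]
The bounds on $\Ex p_l$ follow from independence and a geometric series.

Condition on all variables except $a_{l-1}$. The entries of $E_{l-1}$ are then independent and distributed as $z-U$ with fixed numbers $z$. Since $|z-U|$ is stochastically at least $|U|$ and $\Ex U^2=1/3$, Hoeffding's inequality shows that $\|E_{l-1}\|^2\le MN/4$ has conditional probability at most $e^{-MN/72}$. Also, $\mathbb P(\pi_l\le1)\le\Ex p_l$. So, outside an event of probability at most $\Lambda e^{-MN/72}$, we have $\|E_{l-1}\|^2>MN/4$ for every $l$ with $\pi_l\le1$. This includes $l=2$. Since $\lambda_l\ge\max\{\|E_{l-1}\|^2,\pi_l\|E_1\|^2\}$ by \eqref{nested}, the event $\mathcal E$ then holds.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be the ReLU activation, $M\ge4$, $2\le k<L$ and $0<\varepsilon\le1$. For any dataset, with probability at least
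\[
1-\Lambda e^{-MN/72}-\frac{\Lambda}{\varepsilon\sqrt N}
\]
over the initialization \eqref{init}, the following holds for every run of the layer sweep whose layer problems end at nontrivial stationary points.
\begin{enumerate}
\item[(i)] All these points are global minimizers of their layer problems.
\item[(ii)] Step 2 is SAPM of depth $k$ with labels satisfying $\|\widetilde Y-Y\|_\infty\le\varepsilon s$. Whichever network $f$ it returns, the final network of depth $L$ satisfies
\[
\cL\le\cL(f)+\varepsilon^2s^2 .
\]
\item[(iii)] If $f$ minimizes the mean squared error for $\widetilde Y$ up to an additive error $\eta$, then
\begin{equation}\label{oracle}
\sqrt{\cL}\le\sqrt{\cL_k^*}+3\varepsilon s+\sqrt\eta .
\end{equation}
If Step 2 instead minimizes $\ell$ up to $\eta$, then \eqref{oracle} holds with its right-hand side multiplied by $\sqrt k$.
\end{enumerate}
\end{theorem}

\begin{proof}
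On the event $\mathcal E$ of Lemma~\ref{lem:ridge}, hypothesis \eqref{H} holds for all $l$. By Theorems~\ref{thm:layer} and~\ref{thm:sweep}, claims (i) and (ii) hold there whenever $\delta\le\varepsilon s$.

We estimate $\delta$. The row $t_{l+1}$ is not independent of $Z_l$, because the ridge parameters of the upper layers depend on $a_{l-1}$. We therefore use majorants that do not involve these parameters. For $l=L-1,\dots,2$, define
\[
C_l=\frac{2p_l}{MN}\Big(\|t_LZ_l^\top\|+\sum_{j=l+1}^{L-1}C_j\|Z_jZ_l^\top\|\Big),\qquad
D_l=s+\frac{\sqrt M}{2}\sum_{j=l}^{L-1}C_j ,
\]
and put $D_L=s$. Write $\Delta_l=\chi_lZ_l$ with $\chi_l=t_{l+1}Z_l^\top(Z_lZ_l^\top+2\lambda_lI)^{-1}$. Since $t_{l+1}=t_L+\sum_{j>l}\chi_jZ_j$, downward induction gives $\|\chi_l\|\le C_l$ on $\mathcal E$. The columns of $Z_l$ have norm at most $\sqrt M$, so
\begin{equation}\label{deltaD}
\delta\le\sqrt M\sum_lC_l=2(D_2-s)\qquad\text{on }\mathcal E .
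\end{equation}

Let $\Ex_l$ denote the expectation over the initial $a_{l-1}$ alone. The quantities $p_l$, and $Z_j,C_j$ for $j>l$, do not depend on $a_{l-1}$. The variance of $\sigma(U)$ is $5/48<1/9$. So every fixed matrix $B=B\Pi$ satisfies
\[
\Ex_l\|BZ_l^\top\|\le\big(\Ex_l\|B\sigma(a_{l-1})^\top\|^2\big)^{1/2}\le\tfrac13\sqrt M\,\|B\| .
\]
Moreover, $\|t_L\|=s\sqrt N$. Also $\|Z_j\|\le\sqrt{MN}/2$, since numbers in $[0,1]$ have variance at most $1/4$. Hence
\[
\Ex_lC_l\le\frac{2p_l}{3\sqrt{MN}}D_{l+1},\qquad \Ex_lD_l\le\Big(1+\frac{p_l}{3\sqrt N}\Big)D_{l+1}.
\]
By Jensen's inequality and Lemma~\ref{lem:ridge},
\[
\Ex\log\frac{D_2}{s}=\sum_l\Ex\log\frac{D_l}{D_{l+1}}\le\frac{\Lambda}{3\sqrt N}.
\]
If $\mathcal E$ holds and $\delta>\varepsilon s$, then \eqref{deltaD} gives $\log(D_2/s)>\log(1+\varepsilon/2)\ge\varepsilon/3$. Since $D_2\ge s$, Markov's inequality bounds the probability of this by $\Lambda/(\varepsilon\sqrt N)$.

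For (iii), replacing $Y$ by $\widetilde Y$ changes the root mean squared error of any function by at most $\delta$. In the first case, this gives $\sqrt{\cL(f)}\le\sqrt{\cL_k^*}+2\delta+\sqrt\eta$. In the second case, \eqref{consistent} at depth $k$ gives $\sqrt\ell\le\sqrt{\cL_k^*}+\delta+\sqrt\eta$ and $\sqrt{\cL(f)}\le\sqrt{k\ell}+\delta$. Both claims now follow from (ii).
\end{proof}

Taking $\varepsilon$ to be a large multiple of $N^{-1/2}$ gives \eqref{intro}. The guarantee improves as $N$ grows with the network fixed, so it applies in the under-parameterized regime. If the labels are generated by a network of depth $k$ and width $M$, then $\cL_k^*=0$. A solution of the depth-$k$ problem then yields a global minimizer of \eqref{LS} at every larger depth, up to $O(s^2/N)$.

The proof of \eqref{oracle} applies equally to any fixed subclass of the networks of depth $k$. For example, Step 2 may be a linear regression on fixed first-layer features. The whole sweep then uses only linear algebra, and the deep network matches the best fit on these features up to $3\varepsilon s$.

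We remark that the error $\delta$ can also be made arbitrarily small for fixed $N$ and any $M\ge1$. Add a number $R$ to every entry of the initial $b_1$. This leaves all $Z_l$ unchanged, while $\lambda_l\ge\pi_l\|E_1\|^2$ almost surely grows like $R^2$. Hence \eqref{H} holds for large $R$, and $\delta=O(R^{-2})$.

\subsection{Implementation}
Step 1 can be carried out by the formulas \eqref{tprime} and \eqref{solution}, at a cost of $O(M^2N+M^3)$ operations per layer. It is also possible to use an alternating direction iteration that knows nothing about the form of the solution:
\begin{enumerate}
\item[(a)] Update $(W,b)$, and then $(V,b')$, by ridge regression.
\item[(b)] Replace $a$ by a minimizer $\tilde a$ of
\[
\Phi(\tilde a)=\big\|\sigma(\tilde a)-\sigma(a)+V^\top E'/\|V\|^2\big\|^2+\|\tilde a-a-E\|^2 .
\]
\end{enumerate}
Update (b) splits into scalar problems with two quadratic pieces each, so it has a closed form. It takes the place of the gradient step in \cite{LGN2025}.

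\begin{theorem}\label{thm:iter}
Under the hypotheses of Theorem~\ref{thm:layer}, start from any $a$ with $\sigma(a)t^\top\ne0$ and repeat (a) and (b). Then $F$ converges to its global minimum.
\end{theorem}

\begin{proof}
Update (a) minimizes $F$ over all weights and biases. The first such update gives a nontrivial point, because $\sigma(a)t^\top\ne0$. Expanding the squares and using $\|V\|_2\le\|V\|$ gives
\[
F(\tilde a)-F(a)\le\|V\|^2\big(\Phi(\tilde a)-\Phi(a)\big).
\]
Thus $F$ decreases to a limit $F_\infty<\|T\Pi\|^2$, and $\|V\|^2(\Phi(a)-\min\Phi)\to0$.

Consider the points produced by (a). Multiply $(W,b,a)$ by $\|V\|$ and divide $V$ by $\|V\|$. This changes neither $F$ nor $\|V\|^2(\Phi(a)-\min\Phi)$. Now $\|V\|=1$ and $q(a)\le F$, so $\|a\Pi\|_\infty$ is bounded by a constant $K$. If the mean of a row of $a$ has modulus greater than $K+1$, translate that row until the modulus is $K+1$, keeping its sign, and adjust $b,b'$ so that $E,E'$ are unchanged. This preserves $F$, the stationarity in the weights and biases, and the values $\Phi(a+B)$ for $\|B\|_\infty\le1$.

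The modified points form a bounded sequence. At a limit point, $F=F_\infty$, the gradients in the weights and biases vanish, and $a$ is a local minimizer of $\Phi$. The last property implies \eqref{stat}. So the limit point is a nontrivial stationary point, and Theorem~\ref{thm:layer} applies.
\end{proof}

\section{General Activations and Inexact Solves}\label{sec:general}
In this section, $\sigma$ is any nondecreasing function whose smallest Lipschitz constant is $1$. Examples are ReLU, leaky ReLU, $\tanh$ and softplus. The layer problems need not attain their infima, so we allow errors.

We say that the sweep has \emph{tolerance} $\eta$ if each $S_j$ minimized in Steps 1 and 2 is brought within $\eta\|a_j\Pi\|^2$ of its infimum. Step 2 is no longer restricted to the form \eqref{bottom}. For any initial point with all $\lambda_l>0$, define
\[
\xi_l=\Big(\eta+\frac{\|Z_l\|_2^2}{\lambda_l}\Big)^{1/2}\quad(k\le l<L),\qquad \xi_L=0,\qquad \Xi=\sum_{l=k}^{L-1}\xi_l .
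\]

\begin{theorem}\label{thm:general}
Suppose the sweep has tolerance $\eta$ and $\Xi\le1/15$. Then, after Step 3,
\[
\sqrt{\LS}\le\sqrt{\cL_k^*}+14\,\Xi s .
\]
If Step 3 uses the explicit weights \eqref{Wcirc} below in place of ridge regression, then
\[
\cL\le2k\big(\sqrt{\cL_k^*}+14\,\Xi s\big)^2 .
\]
\end{theorem}

\begin{proof}
Let $\hat y=Y\Pi/\|Y\Pi\|$. Let $\vartheta_l$ be the angle between $a_l\Pi$ and the subspace of matrices whose rows are multiples of $\hat y$. Then $\vartheta_L=0$. We show by downward induction that $a_l\Pi\ne0$ and
\begin{equation}\label{angle}
\vartheta_l\le\vartheta_{l+1}+5\xi_l .
\end{equation}
In the step for layer $l$, we may assume $\vartheta_{l+1}\le5\Xi\le1/3$.

Split off the leading singular component of the normalized target:
\[
\widehat T:=\frac{a_{l+1}\Pi}{\|a_{l+1}\Pi\|}=\tau ut+J,\qquad \|u\|=\|t\|=1,\quad u^\top J=0,\quad Jt^\top=0 .
\]
Choose the signs so that the angle $\vartheta$ between $t$ and $\hat y$ is at most $\pi/2$. We have $\tau^2\ge\|\widehat T\hat y^\top\|^2=\cos^2\vartheta_{l+1}\ge8/9$, and so $\|J\|^2=1-\tau^2\le\tau^2/8$. Also,
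\[
\cos^2\vartheta_{l+1}\le\tau^2\cos^2\vartheta+(1-\tau^2)\sin^2\vartheta .
\]
If $\vartheta>\pi/4$, the right-hand side is at most $1/2$, which is impossible. So it is at most $\cos^2\vartheta$, and $\vartheta\le\vartheta_{l+1}$.

Write $\widehat F=F/\|a_{l+1}\Pi\|^2$. We first bound its infimum. Take a point $z_0$ at which $\sigma$ has a derivative $\rho>0$. Let the first row of $a$ be $z_0\one^\top+\epsilon t$, and let the other rows be constant. Let the first column of $V$ be $\|a_{l+1}\Pi\|\tau u/(2\rho\epsilon)$, and let the other columns vanish. Choose $W,b,b'$ optimally. Since $Q\preceq\Pi$, letting $\epsilon\to0$ gives
\[
\inf\widehat F\le\|J\|^2+\frac{\tau^2}4+\frac{\tau^2}{4\rho^2}.
\]
The slope $\rho$ can be taken arbitrarily close to $1$. Therefore $\inf\widehat F\le1-\tau^2/2$.

Now consider the computed point. It has $\widehat F\le1-\tau^2/2+\eta<1$, so $V\ne0$. Put
\[
\alpha=\frac{\|V\|\,a\Pi}{\|a_{l+1}\Pi\|},\qquad \zeta=\frac{\|V\|\,\sigma(a)\Pi}{\|a_{l+1}\Pi\|},\qquad H=\frac{V\zeta}{\|V\|}.
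\]
Then $\|\widehat T-H\|^2+q(\alpha)\le\widehat F<1$. By \eqref{Q}, $\|\alpha\|^2\le(1+\|Z_l\|_2^2/\lambda_l)q(\alpha)$. Hence
\begin{equation}\label{upper}
\|\widehat T-H\|^2+\|\alpha\|^2\le1-\tau^2/2+\xi_l^2 .
\end{equation}
Both $\sigma(z)$ and $z-\sigma(z)$ are nondecreasing, so their empirical covariance along any row is nonnegative. That is, $\langle\zeta,\alpha-\zeta\rangle\ge0$, which gives
\begin{equation}\label{firm}
\|\alpha\|^2\ge\|\zeta\|^2+\|\alpha-\zeta\|^2 .
\end{equation}

Write $\zeta=wt+\zeta_\perp$ with $w=\zeta t^\top$, and let $r=(\|w\|^2+\frac12\|\zeta_\perp\|^2)^{1/2}$. For $B=\frac\tau2ut+J$, we have
\[
\langle B,H\rangle\le\|B\zeta^\top\|\le\Big(\frac{\tau^2}4\|w\|^2+\|J\|^2\|\zeta_\perp\|^2\Big)^{1/2}\le\frac{\tau r}2 .
\]
Using $\|H-\frac\tau2ut\|^2\ge0$, we obtain
\[
\|\widehat T-H\|^2\ge1-\frac{\tau^2}4-2\langle B,H\rangle\ge1-\frac{\tau^2}4-\tau r .
\]
Combining this with \eqref{upper} and \eqref{firm} leads to
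\[
(r-\tau/2)^2+\|\alpha\|^2-r^2\le\xi_l^2,\qquad \|\alpha\|^2-r^2\ge\tfrac12\|\zeta_\perp\|^2+\|\alpha-\zeta\|^2 .
\]
Since $\tau/2\ge\sqrt2/3$ and $\xi_l\le1/15$, it follows that
\begin{equation}\label{four}
\begin{gathered}
\|\zeta_\perp\|^2\le2\xi_l^2,\qquad \|\alpha\|^2\le\|w\|^2+2\xi_l^2,\qquad \|\alpha-wt\|\le\sqrt3\,\xi_l,\\
\|w\|^2\ge(\tau/2-\xi_l)^2-\xi_l^2\ge1/7 .
\end{gathered}
\end{equation}
Thus $\alpha\ne0$, and its angle with $wt$ is at most $\arcsin(\sqrt{21}\,\xi_l)\le5\xi_l$. The angle between $wt$ and $w\hat y$ is $\vartheta\le\vartheta_{l+1}$. This proves \eqref{angle}. It also shows that $a_l\Pi/\|a_l\Pi\|$ is within $5\xi_l$ of a matrix of rank one. Applied to the preceding layer, this gives $\|J\|\le5\xi_{l+1}$; for $l+1=L$, we have $J=0$.

Next, we consider Steps 2 and 3. Let $e_l=\sqrt{S_l}/\|a_l\Pi\|$. Take any network $f$ of depth $k$ with exact auxiliary variables. Multiply its output weights by the column $a_k\hat y^\top/\|Y\Pi\|$, and choose the bias so that $E_k\one=0$. This candidate has $e_k\le\sqrt{\cL(f)}/s+\sin\vartheta_k$. Since $\vartheta_k\le5\Xi$ and $\sqrt\eta\le\Xi$, Step 2 ends with
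\begin{equation}\label{ek}
e_k\le\sqrt{\cL_k^*}/s+6\Xi .
\end{equation}
For $k\le l<L$, with the quantities defined above for layer $l$, consider
\begin{equation}\label{Wcirc}
W_{l+1}=\|V\|\,\tau\,\frac{uw^\top}{\|w\|^2},
\end{equation}
together with the bias that makes $E_{l+1}\one=0$. By \eqref{four}, this choice satisfies
\begin{equation}\label{gain}
\frac{\|E_{l+1}\|^2}{\|a_{l+1}\Pi\|^2}\le\|J\|^2+\frac{\|\zeta_\perp\|^2}{\|w\|^2}\le25\xi_{l+1}^2+14\xi_l^2,\qquad
\frac{\|W_{l+1}\|^2\|a_l\Pi\|^2}{\|a_{l+1}\Pi\|^2}\le1+14\xi_l^2 .
\end{equation}
The ridge solution is at least as good as \eqref{Wcirc} and as $W_{l+1}=0$. We use the first comparison if $e_l\le1$, and the second otherwise. In both cases,
\[
e_{l+1}^2\le e_l^2+25\xi_{l+1}^2+28\xi_l^2 .
\]
Hence $\LS/s^2=e_L^2\le e_k^2+53\,\Xi^2$. Together with \eqref{ek}, this proves the first claim.

Finally, suppose the weights \eqref{Wcirc} are used. Let $e'_l$ be the distance between $a_l$ and the actual pre-activations of layer $l$ on the data, divided by $\|a_l\Pi\|$. By \eqref{consistent}, $e'_k\le\sqrt k\,e_k$. By \eqref{gain},
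\[
e'_{l+1}\le(1+14\xi_l^2)^{1/2}e'_l+5\xi_{l+1}+4\xi_l .
\]
So $\cL/s^2=(e'_L)^2\le\exp(14\Xi^2)(\sqrt k\,e_k+9\Xi)^2$. The second claim follows from \eqref{ek}, $k\ge2$ and $\Xi\le1/15$.
\end{proof}

Let us evaluate $\Xi$ for the initialization \eqref{init} with $M\ge4$. An $M\times N$ matrix with independent centered entries bounded by $2$ has expected spectral norm $O(\sqrt M+\sqrt N)$ \cite[Theorem 4.4.5]{Vershynin2018}. Each $Z_l$ is such a matrix multiplied by $\Pi$, and it is independent of $p_l$. By Lemma~\ref{lem:ridge}, $\sum_l\Ex\sqrt{p_l}\le14$, and $\lambda_l>MN/(4p_l)$ on $\mathcal E$. Therefore
\[
\Xi\le L\sqrt\eta+O\big(M^{-1/2}+N^{-1/2}\big)\quad\text{in probability, uniformly in }L .
\]
So a tolerance of order $L^{-2}$ suffices, and the errors of the layers accumulate additively. Unlike Theorem~\ref{thm:main}, this estimate needs a large width, although one that is independent of $L$ and $N$. For any fixed width, the second term can be made arbitrarily small by shifting the initial $b_1$ as in Section~\ref{sec:relu}.

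\section{Comparison with Other Models}\label{sec:compare}
In this section, we show that solving layer problems exactly is not enough without the self-adaptive weights. We use the ReLU activation and the initialization \eqref{init}.

\subsection{The Least Squares Model}
For gradient methods, the following result is the dying ReLU phenomenon of Lu et al.\ \cite{Lu2020}. Their argument also covers exact minimization over blocks of layers.

\begin{theorem}\label{thm:LS}
Let $k\ge2$, $L\ge3k$ and $p=2^{-M(M+1)}$. With probability at least $1-2(1-p)^{\lfloor L/3\rfloor-1}$, each of the following methods has $\cL\ge s^2$ at every iteration:
\begin{enumerate}
\item[(i)] gradient descent on $\cL$, with any step sizes;
\item[(ii)] exact minimization of $\cL$ over blocks of at most $k$ consecutive layers, starting with the last two layers and accepting only strict decreases.
\end{enumerate}
\end{theorem}

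\begin{proof}
Call a layer $l$ with $2\le l<L$ dead if all entries of $W_l$ and $b_l$ are negative. These events are independent, and each has probability $p$. A dead layer has negative pre-activations for every input, whatever the other layers are. So the network is constant. With the stated probability, there are dead layers $i\le\lfloor L/3\rfloor$ and $j\in[L-\lfloor L/3\rfloor,L-2]$. Note that $j-i\ge k$.

The parameters of a dead layer have zero gradient, which proves (i). In (ii), the first block produces the best constant, with $\cL=s^2$. No block contains both $i$ and $j$, so no further strict decrease is possible.
\end{proof}

For fixed $M$ and $N$, this probability tends to one as $L\to\infty$, while the probability in Theorem~\ref{thm:main} does not change. The estimate is asymptotic, and is informative only for very large depths.

\subsection{The Penalty Model with Fixed Weights}
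In the notation of \eqref{layer}, the layer problem of PM is to minimize $\|E'\|^2+\beta\|E\|^2$ with a fixed $\beta>0$. Stationary points are defined as before, with $\beta$ in place of $\|V\|^2$ in \eqref{stat}.

\begin{theorem}\label{thm:PM}
At every stationary point of the PM layer problem for layer $l\ge2$, the rows of $a_l\Pi$ lie in the row space of $Z_l$. The orthogonal projection $P_l$ onto this space satisfies
\[
\Ex\|YP_l\|^2\le\frac{M}{N-1}\|Y\Pi\|^2 .
\]
\end{theorem}

\begin{proof}
Take the inner product of $(V^\top E')*\Theta=\beta E$ with $a$. Since $\Theta*a=\sigma(a)$, we get $\beta\langle E,a\rangle=\langle E',V\sigma(a)\rangle$, which vanishes by stationarity in $V$. Stationarity in $(W,b)$ gives $\langle E,a\rangle=-\|E\|^2$. Hence $E=0$ and $a\Pi=WZ_l$.

The matrix $\Ex P_l$ is invariant under permutations of the samples and annihilates $\one$. So it is a multiple of $\Pi$. Its trace is at most $M$, which gives the bound.
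\end{proof}

Thus a backward sweep of PM hands the lower layers a target that explains, on average, at most a fraction $M/(N-1)$ of the variance of the labels. In SAPM, the target is the label vector itself, up to an affine map and a relative error of order $N^{-1/2}$.

\section{Conclusion}\label{sec:end}
This work studies whether the self-adaptive weighted penalty model can be optimized at large depth. For ReLU networks, its weights turn the layer penalties at a random initial point into graph Laplacians. As a result, the layer problems have no spurious stationary points that improve on a constant fit, and one sweep carries the labels to the first layers. Training a plain network of any depth and width at least four thereby reduces to training a shallow one, with an additional mean squared error of order $1/N$. A weaker form of the reduction holds for general monotone activations and inexact solves. The same sweep fails for LS and PM.

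Several questions remain open. One is whether the schedule of \cite{LGN2025}, with a single update per layer in each pass, has the same guarantee. Another is whether later sweeps can be proved to use the upper layers nonlinearly and so improve on the shallow error. It would also be of interest to treat vector-valued outputs and physics-informed networks, where derivatives must be passed through the layers together with the values.

\end{document}
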